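\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\bf One Gradient Step Shows That\\ Zeroth-Order Optimization Finds Flat Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
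\maketitle

\begin{abstract}
Zeroth-order methods follow the gradient of a smoothed loss, and smoothing penalizes the trace of the Hessian. Zhang et al.\ (NeurIPS 2025) made this quantitative: on convex functions with three Lipschitz derivatives, the two-point method minimizes the trace-regularized loss and reaches an approximate flat minimum in $\cO(d^4/\epsilon^2)$ iterations. Their proof enumerates the 105 pairings of an eighth-order Gaussian moment and establishes smoothness of the regularized loss. We replace both steps by a single observation: one gradient step on the original loss barely changes the regularizer. The resulting proof is short and self-contained, and it never differentiates the regularizer. It gives the theorem for the same algorithm and stepsize, with one error term removed, another halved, and no restriction on the smoothing parameter.
\end{abstract}

\section{Introduction}

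Optimization from function values alone is a working tool in black-box attacks \cite{chen}, policy search \cite{salimans}, and memory-limited fine-tuning of language models \cite{malladi}. The losses in such applications often have many minimizers, so it matters which of them a method selects.

Given $f:\R^d\to\R$ and a smoothing parameter $\lambda>0$, the usual method (Algorithm~\ref{algo:zo}) steps against the two-point estimator
\begin{equation}
g_\lambda(x,u):=\frac{f(x+\lambda u)-f(x-\lambda u)}{2\lambda}\,u,\qquad u\sim\cN(0,I_d).
\label{eq:g}
\end{equation}
Its mean is the gradient of $f_\lambda(x):=\E f(x+\lambda u)$ \cite{ns}. Zhang, Li, Thekumparampil, Oh, Muehlebach, and He \cite{zhang} start from the fact that $f_\lambda$ is within $\cO(\lambda^4)$ of the regularized loss
\begin{equation}
F(x):=f(x)+\frac{\lambda^2}{2}\tr\nabla^2 f(x).
\label{eq:F}
\end{equation}
Their main theorem says that, for convex and sufficiently smooth $f$, a run of $T$ iterations minimizes $F$ up to an expected error $\cO(d/T+\lambda^4d^3+\lambda^6d^4)$. They deduce that $\cO(d^4/\epsilon^2)$ iterations yield a nearly optimal point whose Hessian trace exceeds that of the flattest minimizer by at most $\epsilon$.

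Most of their proof goes into bounding $\E\norm{g_\lambda}^2$ in terms of $F(x)-\min F$. They expand $g_\lambda$ to third order, evaluate its second moment with Isserlis' theorem, and collect the terms into $\norm{\nabla F}^2$. They then polarize the third-derivative tensor to show that $\nabla F$ is $2L_1$-Lipschitz for small $\lambda$. None of these steps is needed. This paper contributes the following.

$\bullet$ We bound $\norm{\nabla f(x)}^2$ directly in terms of $F(x)-\min F$, by evaluating $F$ after one gradient step on $f$ (Proposition~\ref{prop:step}). With this inequality, the classical analysis of the two-point method proves the main theorem of \cite{zhang} in a slightly stronger form (Theorem~\ref{thm:main}). Their iteration complexity follows with its original constants (Corollary~\ref{cor:main}). The only tools are Taylor's theorem, Gaussian integration by parts, and chi-squared moments.

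$\bullet$ The shorter proof has two by-products. The distance to a minimizer of $F$, which varies with $\lambda$, can be replaced by the distance to a flat minimum (Remark~\ref{rmk:direct}). Moreover, $\cO(d^3/\epsilon^2)$ iterations already give trace error $\epsilon$, if a loss error $\cO(\epsilon/d)$ is acceptable (Remark~\ref{rmk:d3}).

\paragraph{Notation.}
The Euclidean norm is $\norm{\cdot}$. A symmetric $r$-linear form $A$ has norm $\norm{A}:=\max_{\norm{s}\le1}|A[s]^r|$, which for $r=2$ is the operator norm. The letter $u$ denotes a standard Gaussian vector in $\R^d$. As in \cite{zhang}, $\cO(\cdot)$ hides the smoothness constants and the initial distance to the reference point, and refers to small $\epsilon$.

\subsection{Related Works}

\textbf{Zeroth-Order Optimization.}
The framework we use is that of Nesterov and Spokoiny \cite{ns}: Gaussian smoothing, a Taylor bound on the second moment, and a telescoping sum of squared distances. Sharper second-moment bounds were obtained from concentration by Shamir \cite{shamir} and from Poincar\'e inequalities on spheres by Akhavan et al.\ \cite{akhavan}. Akiyama \cite{akiyama} uses the Gaussian Poincar\'e inequality to obtain stationarity rates governed by the trace norm of the Hessian. Appendix~\ref{app:d3} borrows the Poincar\'e idea from \cite{akhavan}; the main proof does not use it.

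\textbf{Flat Minima.}
For first-order methods, the Hessian trace appears as the implicit objective of stochastic sharpness-aware minimization \cite{wen} and of randomly perturbed gradient descent \cite{ahn}. For zeroth-order methods, Song et al.\ \cite{song} study mean-square linear stability, and Bruno and Lim \cite{bruno} bound the excess risk in $F$ of a Langevin variant on nonconvex problems. The closest argument to ours is the alternative proof in \cite[Appendix~C]{zhang}. It also avoids the eighth-order computation, and it starts from the same classical second-moment bound. It then converts $\nabla f$ into $\nabla f_\lambda$, proves convergence for $f_\lambda$, and transfers the result to $F$. The conversion there loses a factor of $d$, so it gives $\cO(d^5/\epsilon^2)$ iterations and does not recover the main theorem. Our proof compares no two gradients.

\begin{algorithm}[t]
\caption{The two-point method, as analyzed in \cite{zhang}}
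\label{algo:zo}
\begin{algorithmic}[1]
\REQUIRE Starting point $x_0$, horizon $T$, stepsize $\eta>0$, smoothing parameter $\lambda>0$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw an independent $u_t\sim\cN(0,I_d)$ and set $x_{t+1}=x_t-\eta\,g_\lambda(x_t,u_t)$.
\ENDFOR
\ENSURE $x_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the $u_t$.
\end{algorithmic}
\end{algorithm}

\section{Warm-up: One Gradient Step}
\label{sec:warm}

The trace enters $F$ with weight $\lambda^2/2$. An analysis that is to detect it can afford errors of order $\lambda^4$, but not of order $\lambda^2$. The classical bound on $\E\norm{g_\lambda}^2$ meets this standard, and its leading term is a multiple of $\norm{\nabla f(x)}^2$. When $\nabla f$ is $L_1$-Lipschitz, that term is normally handled by the descent lemma \cite{nesterov}:
\begin{equation}
f(x^+)\le f(x)-\frac{\norm{\nabla f(x)}^2}{2L_1},\qquad\text{where } x^+:=x-\frac{\nabla f(x)}{L_1}.
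\label{eq:descent}
\end{equation}
This gives $\norm{\nabla f(x)}^2\le2L_1(f(x)-\inf f)$. Replacing $f$ by $F$ on the right at this stage would cost order $\lambda^2$. We make the replacement one line earlier, in Eq.~\eqref{eq:descent}, where only the change of the regularizer between $x$ and $x^+$ matters.

\begin{proposition}
\label{prop:step}
Suppose that $\nabla f$ is $L_1$-Lipschitz, $\nabla^2f$ is $L_2$-Lipschitz, and $F$ is bounded below. Then every $x\in\R^d$ satisfies
\[
\norm{\nabla f(x)}^2\le4L_1\big(F(x)-\inf F\big)+L_2^2\lambda^4d^2.
\]
\end{proposition}

\begin{proof}
Since $|\tr A|\le d\norm{A}$ for symmetric $A$, the regularizer $F-f$ is Lipschitz with constant $K:=L_2\lambda^2d/2$. Put $G:=\norm{\nabla f(x)}$. By Eq.~\eqref{eq:descent} and $KG\le G^2/4+K^2$,
\[
\inf F\le F(x^+)\le F(x)-\frac{G^2}{2L_1}+\frac{KG}{L_1}\le F(x)-\frac{G^2}{4L_1}+\frac{K^2}{L_1}.
\]
Multiply by $4L_1$ and rearrange.
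\end{proof}

The Lipschitz constant of the regularizer has order $\lambda^2$, and it enters only through its square. This is the one change that the classical analysis requires.

\section{Complexity of Reaching Flat Minima}
\label{sec:main}

We adopt the definitions and hypotheses of \cite[Section~3]{zhang}.

\begin{definition}[Flat Minima]
\label{def:flat}
Suppose that $\cX^*:=\arg\min f$ is nonempty. Write $f^*:=\min f$ and $H^*:=\inf_{x\in\cX^*}\tr\nabla^2f(x)$. A \emph{flat minimum} is a point of $\cX^*$ attaining $H^*$. An \emph{$(\epsilon_1,\epsilon_2)$-approximate flat minimum} is a point $x$ with $f(x)-f^*\le\epsilon_1$ and $\tr\nabla^2f(x)-H^*\le\epsilon_2$. For a random point, both bounds are meant in expectation.
\end{definition}

\begin{assumption}[Smoothness]
\label{asp:smooth}
We have $f\in C^3(\R^d)$, and $\nabla^rf$ is Lipschitz with constant $L_r>0$ for $r=1,2,3$.
\end{assumption}

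\begin{assumption}[Convexity]
\label{asp:convex}
The loss $f$ is convex.
\end{assumption}

Together these give $0\le\tr\nabla^2f\le L_1d$. The function $F$ need not be convex.

\subsection{Convergence Analysis}
\label{sec:analysis}

We need one estimate for the mean of $g_\lambda$ and one for its second moment. Neither is new: both come from the smoothing calculus of \cite{ns}, and the comparison of $f_\lambda$ with $F$ behind part $(a)$ is taken from \cite{zhang}. Appendix~\ref{app:proofs} proves them from scratch, along with the theorem and corollary below.

\begin{lemma}
\label{lm:classical}
Let Assumptions \ref{asp:smooth} and \ref{asp:convex} hold. Put $\delta:=L_3\lambda^4(d+4)^2/24$ and $\sigma^2:=L_2^2\lambda^4(d+6)^4/18$. For all $x,y\in\R^d$,
\begin{align*}
&(a)\quad \E[g_\lambda(x,u)]^\top(x-y)\ge F(x)-F(y)-2\delta,\\
&(b)\quad \E\norm{g_\lambda(x,u)}^2\le2(d+2)\norm{\nabla f(x)}^2+\sigma^2.
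\end{align*}
\end{lemma}

In the expansion of $\norm{x_{t+1}-y}^2$, part $(a)$ supplies progress measured in $F$, while part $(b)$ charges a cost measured in $\norm{\nabla f}^2$. Proposition~\ref{prop:step} shows that half of the progress pays this cost.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{asp:smooth} and \ref{asp:convex} hold, let $\lambda>0$ be arbitrary, and let $x_F^*$ minimize $F$. With $\eta=1/(8(d+6)L_1)$, the output of Algorithm~\ref{algo:zo} obeys
\[
\E\big[F(x_\tau)-\min F\big]\le\frac{8(d+6)L_1\norm{x_0-x_F^*}^2}{T}+\frac{L_3}{6}\lambda^4(d+4)^2+\frac{L_2^2}{48L_1}\lambda^4(d+6)^3.
\]
\end{theorem}

This contains the theorem of \cite[Section~3.1]{zhang}. The bound there has the same first two terms, has $24$ in place of $48$, and has a fourth term $L_3^2\lambda^6(d+10)^4/(1152L_1)$. It also requires $\lambda^2\le\sqrt2L_1/(d^{3/2}L_3)$. The passage from $F$ to flat minima is the same as in that paper.

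\begin{corollary}[Iteration Complexity]
\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $\cX^*\ne\emptyset$ and $\epsilon>0$, and suppose that
\begin{equation}
\lambda^2\le\min\left\{\frac{3\epsilon}{4L_3(d+4)^2},\ \frac{3L_1\epsilon}{L_2^2(d+6)^3}\right\},\qquad
T\ge\frac{64(d+6)L_1\norm{x_0-x_F^*}^2}{\lambda^2\epsilon}.
\label{eq:params}
\end{equation}
Then $\E[\tr\nabla^2f(x_\tau)-H^*]\le\epsilon$ and
\[
\E[f(x_\tau)-f^*]\le\frac{\lambda^2}{2}(\epsilon+L_1d)\le\frac{3L_1^2\epsilon}{2L_2^2(d+6)^2}\left(1+\frac{\epsilon}{L_1(d+6)}\right).
\]
With the largest admissible $\lambda$, an $(\cO(\epsilon/d^2),\epsilon)$-approximate flat minimum is thus reached in $T=\cO(d^4/\epsilon^2)$ iterations.
\end{corollary}

The corollary of \cite[Section~3.1]{zhang} is the special case in which $\lambda^2$ is the minimum of the two quantities in Eq.~\eqref{eq:params} and two further ones.

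\begin{remark}
\label{rmk:direct}
The point $x_F^*$ depends on $\lambda$, and its existence is a hypothesis. One can use any flat minimum $x^*$ instead. If Eq.~\eqref{eq:params} holds with $x^*$ in place of $x_F^*$, then
\[
\E[\tr\nabla^2f(x_\tau)-H^*]\le\frac{\epsilon}{2},\qquad \E[f(x_\tau)-f^*]\le\frac{\lambda^2}{3}(\epsilon+2H^*).
\]
This version does not even use Proposition~\ref{prop:step}; see Appendix~\ref{app:direct}.
\end{remark}

\begin{remark}
\label{rmk:d3}
The factor $(d+6)^3$ in Theorem~\ref{thm:main} is needed only because of $\sigma^2$. The Gaussian Poincar\'e inequality lowers $\sigma^2$ by a factor of order $d$. This admits a larger $\lambda$ and gives $(\cO(\epsilon/d),\epsilon)$-approximate flat minima in $\cO(d^3/\epsilon^2)$ iterations; see Appendix~\ref{app:d3}. Relative to Corollary~\ref{cor:main}, the iteration count is smaller by a factor of order $d$, and the bound on the loss is larger by the same factor.
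\end{remark}

\section{Conclusion}

For convex losses, the preference of the two-point method for flat minima follows from the classical convergence proof, once the effect of a gradient step on $f$ is measured in $F$. The regularizer has to be Lipschitz for this purpose, but it never has to be differentiated. We do not know the optimal dependence on $d$, and we have not addressed nonconvex losses.

\appendix

\section{Missing Proofs from Section \ref{sec:main}}
\label{app:proofs}

We use two textbook facts. First, if $\nabla^rf$ is $L_r$-Lipschitz, then $f(x+h)$ differs from its degree-$r$ Taylor polynomial at $x$ by at most $L_r\norm{h}^{r+1}/(r+1)!$. Second, $\E\norm{u}^{2k}=d(d+2)\cdots(d+2k-2)$. Since $f$ and $F$ grow at most quadratically and $\nabla f$ at most linearly, all expectations below are finite and integration by parts has no boundary term.

\subsection{Proof of Lemma \ref{lm:classical}}

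\begin{proof}
$(a)$ The symmetry $u\mapsto-u$ and Gaussian integration by parts give
\[
\E[g_\lambda(x,u)]=\lambda^{-1}\E[f(x+\lambda u)u]=\E\nabla f(x+\lambda u).
\]
By convexity, $\nabla f(x+\lambda u)^\top(x-y)\ge f(x+\lambda u)-f(y+\lambda u)$, so $\E[g_\lambda(x,u)]^\top(x-y)\ge f_\lambda(x)-f_\lambda(y)$. At any point $z$, the cubic Taylor polynomial of $f(z+\lambda u)$ has mean $F(z)$, because its odd terms have mean zero and $\E[uu^\top]=I_d$. Hence $|f_\lambda(z)-F(z)|\le L_3\lambda^4\,\E\norm{u}^4/24\le\delta$. Use this at $z=x$ and $z=y$.

$(b)$ Expand $f(x\pm\lambda u)$ to degree two. The even terms cancel in Eq.~\eqref{eq:g}, which leaves
\begin{equation}
g_\lambda(x,u)=\big(\nabla f(x)^\top u+\rho(u)\big)u,\qquad|\rho(u)|\le\frac{L_2\lambda^2}{6}\norm{u}^3.
\label{eq:rho}
\end{equation}
By rotation invariance, $\E[(a^\top u)^2\norm{u}^2]=\norm{a}^2\,\E\norm{u}^4/d=(d+2)\norm{a}^2$ for every $a\in\R^d$. Therefore
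\begin{equation}
\E\norm{g_\lambda(x,u)}^2\le2(d+2)\norm{\nabla f(x)}^2+2\,\E\big[\rho(u)^2\norm{u}^2\big],
\label{eq:second}
\end{equation}
and the last term is at most $L_2^2\lambda^4\,\E\norm{u}^8/18\le\sigma^2$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $y\in\R^d$. Expand the square, apply Lemma~\ref{lm:classical}, and use $2(d+2)\eta\le1/(4L_1)$:
\[
\E_{u_t}\norm{x_{t+1}-y}^2\le\norm{x_t-y}^2-2\eta\big(F(x_t)-F(y)-2\delta\big)+\frac{\eta}{4L_1}\norm{\nabla f(x_t)}^2+\eta^2\sigma^2.
\]
Taking expectations, summing over $t<T$, and dividing by $\eta T$ gives
\begin{equation}
2\,\E[F(x_\tau)-F(y)]-\frac{\E\norm{\nabla f(x_\tau)}^2}{4L_1}\le\frac{\norm{x_0-y}^2}{\eta T}+4\delta+\eta\sigma^2.
\label{eq:telescope}
\end{equation}
Now take $y=x_F^*$ and bound the gradient by Proposition~\ref{prop:step}:
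\begin{equation}
\E[F(x_\tau)-\min F]\le\frac{\norm{x_0-x_F^*}^2}{\eta T}+4\delta+\eta\sigma^2+\frac{L_2^2\lambda^4d^2}{4L_1}.
\label{eq:final}
\end{equation}
The first two terms are those of the theorem. Since $18d^2\le(d+6)^3$, the last two sum to at most
\[
\Big(\frac1{144}+\frac1{72}\Big)\frac{L_2^2\lambda^4(d+6)^3}{L_1}=\frac{L_2^2\lambda^4(d+6)^3}{48L_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Under Eq.~\eqref{eq:params}, the bound of Theorem~\ref{thm:main} is at most $(\frac18+\frac18+\frac1{16})\lambda^2\epsilon\le\lambda^2\epsilon/2$. Restricting $F$ to $\cX^*$ shows that $\min F\le f^*+\lambda^2H^*/2$. Hence
\begin{equation}
\E[f(x_\tau)-f^*]+\frac{\lambda^2}{2}\,\E[\tr\nabla^2f(x_\tau)-H^*]\le\frac{\lambda^2\epsilon}{2}.
\label{eq:split}
\end{equation}
The first expectation is nonnegative, so the second is at most $\epsilon$. The second is at least $-L_1d$, so the first is at most $\lambda^2(\epsilon+L_1d)/2$. For the last inequality of the corollary, insert $\lambda^2\le3L_1\epsilon/(L_2^2(d+6)^3)$ and $d\le d+6$.
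\end{proof}

\section{Refinements of the Main Result}

The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main} are complete, and they do not depend on this section.

\subsection{Distance to a Flat Minimum}
\label{app:direct}

\begin{proof}[Proof of Remark \ref{rmk:direct}]
The derivation of Eq.~\eqref{eq:telescope} did not use a minimizer of $F$. Take $y=x^*$ there. The right side is at most $\lambda^2\epsilon/2$, by the same arithmetic as in the proof of Corollary~\ref{cor:main}. On the left, use $F(x^*)=f^*+\lambda^2H^*/2$ and the consequence $\norm{\nabla f}^2\le2L_1(f-f^*)$ of Eq.~\eqref{eq:descent}. This yields
\[
\frac32\,\E[f(x_\tau)-f^*]+\lambda^2\,\E[\tr\nabla^2f(x_\tau)-H^*]\le\frac{\lambda^2\epsilon}{2}.
\]
The two expectations are at least $0$ and $-H^*$, respectively, and both claims follow.
\end{proof}

\subsection{Dependence on the Dimension}
\label{app:d3}

\begin{fact}[{Gaussian Poincar\'e inequality \cite[Theorem~3.20]{blm}}]
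\label{fact:poincare}
If $h\in C^1(\R^d)$ and $\E[h(u)^2]<\infty$, then $\operatorname{Var}h(u)\le\E\norm{\nabla h(u)}^2$.
\end{fact}

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, put $M:=L_3+3L_2^2/L_1$. Then
\[
\E[F(x_\tau)-\min F]\le\frac{8(d+6)L_1\norm{x_0-x_F^*}^2}{T}+\frac{M}{6}\lambda^4(d+4)^2.
\]
If also $\cX^*\neq\emptyset$, $\lambda^2\le2\epsilon/(M(d+4)^2)$, and $T$ satisfies the lower bound in Eq.~\eqref{eq:params}, then $x_\tau$ is a $(\lambda^2(\epsilon+L_1d)/2,\ \epsilon)$-approximate flat minimum. The largest such $\lambda$ gives accuracy $(\cO(\epsilon/d),\epsilon)$ with $T=\cO(d^3/\epsilon^2)$.
\end{theorem}

\begin{proof}
Fix $x$. The remainder $\rho$ in Eq.~\eqref{eq:rho} is an odd function of $u$, and
\[
\nabla\rho(u)=\tfrac12\big(\nabla f(x+\lambda u)+\nabla f(x-\lambda u)\big)-\nabla f(x).
\]
Expand both gradients to first order. The Hessian terms cancel, so $\norm{\nabla\rho(u)}\le L_2\lambda^2\norm{u}^2/2$. For $u\ne0$, the function $h(u):=\norm{u}\rho(u)$ therefore satisfies
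\[
\norm{\nabla h(u)}\le|\rho(u)|+\norm{u}\,\norm{\nabla\rho(u)}\le\tfrac23L_2\lambda^2\norm{u}^3.
\]
Together with $|h(u)|\le L_2\lambda^2\norm{u}^4/6$, this shows that $h$ is also continuously differentiable at the origin. Being odd, $h$ has mean zero, and Fact~\ref{fact:poincare} gives
\[
2\,\E\big[\rho(u)^2\norm{u}^2\big]\le\tfrac89L_2^2\lambda^4\,\E\norm{u}^6\le\tfrac89L_2^2\lambda^4(d+4)^3.
\]
By Eq.~\eqref{eq:second}, this quantity can replace $\sigma^2$ in Lemma~\ref{lm:classical}, and hence in Eq.~\eqref{eq:final}. The last two terms of Eq.~\eqref{eq:final} then sum to at most $(\frac19+\frac14)L_2^2\lambda^4(d+4)^2/L_1$. Since $\frac19+\frac14\le\frac12$, the first claim follows. For the stated $\lambda$ and $T$, the bound is at most $(\frac18+\frac13)\lambda^2\epsilon\le\lambda^2\epsilon/2$. Thus Eq.~\eqref{eq:split} holds, and we conclude as in the proof of Corollary~\ref{cor:main}.
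\end{proof}

\end{document}
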